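# A Short Convergence Proof for an Amended Descent Scheme for a Class of Bilevel Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Khatana and Panda proposed an active set descent scheme for bilevel programs with linear coupling constraints and a strictly convex quadratic lower level satisfying LICQ. Their main theorem asserts that its accumulation points and stopping points satisfy a sufficient optimality condition. Three small examples show that the theorem is false for the scheme as printed. We amend three rules of the scheme and give a short, self-contained proof of both assertions, for an upper level objective with positive definite Hessian and a bounded level set. The proof also shows that every infinite run converges as a whole, with linearly convergent objective values. For infinite runs, it covers the printed scheme whenever the two properties taken for granted in the original proof hold.

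**Keywords** Bilevel programming problems · Active set method · Armijo condition · Global convergence

**Mathematics Subject Classification** 65K10, 90C26, 90C33, 90C53

## 1 Introduction

A bilevel programming problem minimizes $F(x,y)$ subject to upper level constraints and to the requirement that $y$ solve a lower level problem with parameter $x$. Its feasible points are called rational, and they form the inducible region $IR$.

For linear constraints and a convex quadratic lower level, $IR$ is a finite union of polyhedra (Luo et al. [10]). Vicente et al. [11] gave descent methods for strictly convex quadratic lower levels. A descent sequence may approach the boundary of one polyhedron without ever examining its neighbours. For linear complementarity constraints, this difficulty is addressed by the $\epsilon$-active sets of Fukushima and Tseng [5] and the approximately active search of Zhang et al. [12]. More recently, Hu et al. [6] sampled the polyhedra at random for linear and quadratic objectives, and Birgin and Martínez [1] treated certain unions of boxes.

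Khatana and Panda [9] combined the search of [12] with Newton steps for the following class, where $x\in\mathbb R^n$, $y\in\mathbb R^m$ and $\Lambda_k=\{1,\dots,k\}$:

$$
(CQBP)\qquad
\begin{aligned}
\min_x\ \ &F(x,y)\\
\text{subject to}\ \ &p_i^Tx+q_i^Ty\le r_i,\quad i\in\Lambda_p,\\
&y\in\operatorname*{argmin}_{y'}\Big\{(c_2+Q_{12}^Tx)^Ty'+\tfrac12y'^TQ_{22}y' \ \Big|\ l_j^Tx+m_j^Ty'\le n_j,\ j\in\Lambda_q\Big\}.
\end{aligned}
$$

Lower level terms independent of $y'$ are omitted. We write $u=(x,y)$ and assume the following throughout.

(a) $F$ is twice continuously differentiable and $\nabla^2F$ is positive definite.

(b) $Q_{22}$ is symmetric and positive definite.

(c) (LICQ) At each rational point, the vectors $m_j$ of the active lower level constraints are linearly independent.

(d) The level set $L=\{u\mid F(u)\le F(u^0)\}$ of the initial rational point $u^0$ is bounded.

In [9], assumption (a) is worded as strict convexity. It is used there in the form above, since the quadratic models of $F$ are asserted to be strictly convex. Remark 3.1 treats the weaker reading.

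The main result of [9], its Theorem 3.5, says that (i) every accumulation point of an infinite run and (ii) every stopping point satisfies a sufficient optimality condition. **Both assertions fail for the algorithm as printed** (Section 4), so the literal statement cannot be proved. We prove the following instead.

- With three amendments to the algorithm, none of which can be omitted, (i) and (ii) hold under (a)–(d) alone (Theorem 3.3).
- Every infinite run of the printed algorithm converges. Its limit satisfies the condition if the run has the two properties that the proof in [9] takes for granted (Theorem 3.2).

The argument in [9], the only earlier one known to us for this scheme, extracts nested subsequences of directions, step lengths and working sets. It passes twice to the limit in the KKT systems of the subproblems. It also imports an identification lemma from [12] and a sensitivity theorem from [4]. We need none of these. One estimate shows that late iterates are close to the minimizer of $F$ on the current polyhedron, and there are only finitely many such minimizers.

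Several ingredients are known. Lemma 3.1 is a standard estimate for damped Newton steps; compare [2, Section 9.5] and [8]. Testing optimality one polyhedron at a time appears in [6, 10], and finiteness of the set of candidate values is used for convergence in [3, 6]. The idea that a shrinking radius identifies the limiting active set, used in Lemma 3.2, comes from [12].

Section 2 describes the inducible region, Section 3 contains the algorithm and the proof, and Section 4 gives the counterexamples.

## 2 Preliminaries

Let $a_j(u)=n_j-l_j^Tx-m_j^Ty$. The lower level problem is convex with linear constraints. Hence $u$ is rational exactly when it satisfies the upper level constraints and, for some $\lambda$,

$$
c_2+Q_{12}^Tx+Q_{22}y+\sum_{j\in\Lambda_q}\lambda_jm_j=0,\qquad \lambda_j\ge0,\quad a_j(u)\ge0,\quad \lambda_ja_j(u)=0\quad(j\in\Lambda_q). \tag{1}
$$

By LICQ, $\lambda=\lambda(u)$ is unique. Put $I(u)=\{j\mid a_j(u)=0\}$ and $J(u)=\{j\mid\lambda_j(u)>0\}$.

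**Definition 2.1** *The* piece *of a working set $W\subseteq\Lambda_q$ is*

$$P_W=\{u\in IR\mid J(u)\subseteq W\subseteq I(u)\}.$$

*We call $W$* admissible *at $u$ if $u\in P_W$. The $2q$ nonnegative numbers $a_j(u)$, $\lambda_j(u)$ are the* residuals *of $u$.*

Imposing $a_j=0$ on $W$ and $\lambda_j=0$ off $W$ makes (1) linear. Thus $P_W$ is the projection of a polyhedron, and is itself a polyhedron. If it is nonempty, the vectors $m_j$, $j\in W$, are independent, so $\lambda(\cdot)$ is affine on $P_W$. The finitely many pieces are closed and cover $IR$. Therefore the residuals are continuous on $IR$.

For $u\in IR$ and $r\ge0$, define

$$
S(u,r)=\{v\in IR\mid a_j(v)=0\text{ if }a_j(u)\le r,\ \ \lambda_j(v)=0\text{ if }\lambda_j(u)\le r\}.
$$

This is the polyhedron $P_{I'}\cap P_{J'}$, where $I'=\{j\mid a_j(u)\le r\}$ and $J'=\{j\mid\lambda_j(u)>r\}$. In [9], $S(u^k,\delta')$ is written $S(I_k(\delta'),J_k(\delta'))$. Every $v\in S(u,r)$ has $J(v)\subseteq J(u)$ and $I(u)\subseteq I(v)$. Hence

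$$
u\in P_W\quad\Longrightarrow\quad S(u,r)\subseteq P_W. \tag{2}
$$

**Notations.** The set $L$ is compact and convex. Let $\kappa>0$ be the least eigenvalue of $\nabla^2F$ on $L$, and let $G=\max_L\|\nabla F\|$. Let $K\ge\kappa$ be the largest eigenvalue of $\nabla^2F$ within distance $G/\kappa$ of $L$.

If $P_W$ meets $L$, then $F$ has a unique minimizer $u_W$ on $P_W$, and $u_W\in L$. Since $\nabla F(u_W)^T(v-u_W)\ge0$ for $v\in P_W$, Taylor's formula gives

$$
F(v)-F(u_W)\ge\tfrac\kappa2\|v-u_W\|^2,\qquad v\in P_W\cap L. \tag{3}
$$

## 3 Methodology

The quadratic model of $F$ at $u$ is

$$M_u(v)=F(u)+\nabla F(u)^T(v-u)+\tfrac12(v-u)^T\nabla^2F(u)(v-u).$$

For $W$ admissible at $u$, the subproblem $QP_u(W)$ of [9] minimizes $M_u(u+s)$ over $s=(d,w)$ and $\mu$, subject to

$$
\begin{aligned}
&c_2+Q_{12}^T(x+d)+Q_{22}(y+w)+\textstyle\sum_{j\in W}\mu_jm_j=0,\\
&l_j^Td+m_j^Tw=0,\quad -\mu_j\le0\qquad(j\in W),\\
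&l_j^Td+m_j^Tw\le a_j(u)\qquad(j\notin W),\\
&p_i^T(x+d)+q_i^T(y+w)\le r_i\qquad(i\in\Lambda_p).
\end{aligned}
$$

Call this feasible set $\Omega_u(W)$. By (1), $s$ is feasible for some $\mu$ exactly when $u+s\in P_W$. So the subproblem minimizes $M_u$ on $P_W$. Denote its unique optimal step by $s(u,W)$, and put

$$\Delta(u,W)=-\nabla F(u)^Ts(u,W).$$

The sufficient optimality condition of [9, Theorem 3.1] is

$$
\nabla F(u)^T(d,w)\ge0\quad\text{for all admissible }W\text{ and all }(d,w,\mu)\in\Omega_u(W)\text{ with }\|d\|=1. \tag{4}
$$

We work with the condition

$$
u\text{ minimizes }F\text{ on every piece that contains }u. \tag{O}
$$

**Theorem 3.1** *(Sufficient optimality condition) Under (a)–(c), a rational point $u=(x,y)$ satisfying (O) satisfies (4) and is a strict local minimum of $CQBP$.*

*Proof* First order optimality gives $\nabla F(u)^T(v-u)\ge0$ on every piece containing $u$, which implies (4).

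By (b), $x$ determines $y$. So if a piece misses $u$, its projection onto $\mathbb R^n$ misses $x$. These projections are finitely many closed sets. Hence every rational $(x',y')$ with $x'$ near $x$ shares a piece with $u$, and $u$ is the unique minimizer on that piece. □

### 3.1 General Outline of the Method

After solving $QP_u(W)$, the scheme of [9] may form the *multiplier system*

$$A^Tz=-(\nabla F(u),0).$$

Here $A$ has full row rank. Its rows are the gradients in $(d,w,\mu)$ of all the equality constraints and of some inequality constraints active at the solution. There are two stopping tests, labelled as in [9].

- **(2c)** $s(u,W)=0$, and the system has a solution $z$ that is nonnegative on the inequality rows and on the rows of $l_j^Td+m_j^Tw=0$ with $j\in W\setminus J(u)$.
- **(2d)** $s(u,V)=0$ for every admissible $V$.

**Algorithm 1** (the scheme of [9] in the present notation)

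**Step 0.** Choose a rational point $u^0$ and parameters $0<\delta<\beta<1$, $\sigma_1,\sigma_2\in(0,1)$ and $\delta_0,\epsilon>0$. Set $k=0$.

**Step 1.** Set $r=\delta_0$, and repeat the following until $\bar u^k$ is defined.

- If $u^k\in S(u^k,r)$, put $\bar u^k=u^k$.
- Otherwise, if $S(u^k,r)\ne\emptyset$ and the Euclidean projection of $u^k$ onto it has value below $F(u^k)$, let $\bar u^k$ be that projection.
- Otherwise *reject* the set, and replace $r$ by $\sigma_1$ times the largest residual of $u^k$ not exceeding $r$.

Then set $W=I(\bar u^k)$.

**Step 2.** Solve $QP_{\bar u^k}(W)$.

**Step 3.** Use the first rule that applies.

- *Case 1.* If $\Delta(\bar u^k,W)>\epsilon$, put $W^k=W$.
- *Case 2a.* If the multiplier system is inconsistent, put $W^k=W$ and $\epsilon\leftarrow\sigma_2\epsilon$.
- If (2c) or (2d) holds, stop at $\bar u^k$.
- If some admissible set is untried, change $W$ and return to Step 2. The change drops the index of $W\setminus J(\bar u^k)$ with the least multiplier or, failing that, picks any untried admissible set.
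- *Case 2b.* Let $W^k$ maximize $\Delta(\bar u^k,\cdot)$ over all admissible sets, and put $\epsilon\leftarrow\sigma_2\epsilon$.

Once $W^k$ is chosen, write $\Delta_k=\Delta(\bar u^k,W^k)$. Set $u^{k+1}=\bar u^k+\alpha s(\bar u^k,W^k)$, with the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ that satisfies the Armijo condition $F(u^{k+1})\le F(\bar u^k)-\delta\alpha\Delta_k$. Increase $k$ and go to Step 1.

Step 1 is finite, because each rejection moves $r$ below one more positive residual.

The **amended algorithm** is Algorithm 1 with three changes.

- **(R1)** Before rejecting a nonempty set $S(u^k,r)$, compute the minimizer $\hat u$ of $M_{u^k}$ on it. If $F(\hat u)<F(u^k)$, put $\bar u^k=\hat u$ instead of rejecting.
- **(R2)** Delete Case 2a. An inconsistent system only means that (2c) fails.
- **(R3)** Use test (2c) only when $W=I(\bar u^k)$.

All subproblems remain convex quadratic programs.

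### 3.2 Convergence of the Method

**Lemma 3.1** *Put $c=\delta\beta(1-\delta)\kappa/K$. Let $u\in P_W\cap L$, and let $u^+$ be the Armijo point along $s(u,W)$. Then*

$$F(u)-F(u^+)\ge c\,\Delta(u,W)\qquad\text{and}\qquad\Delta(u,W)\ge c\,\big(F(u)-F(u_W)\big).$$

*Proof* Write $s=s(u,W)$ and $\Delta=\Delta(u,W)$. Since $u\in P_W$ and $u+s$ minimizes $M_u$ there, $\nabla M_u(u+s)^Ts\le0$. This means

$$\Delta\ge s^T\nabla^2F(u)s\ge\kappa\|s\|^2.$$

In particular $\|s\|\le G/\kappa$. So for $0\le\alpha\le1$,

$$F(u+\alpha s)\le F(u)-\alpha\Delta+\tfrac K2\alpha^2\|s\|^2\le F(u)-\alpha\Delta\Big(1-\frac{K\alpha}{2\kappa}\Big).$$

Every $\alpha\le(1-\delta)\kappa/K$ therefore passes the Armijo test. The accepted step length is at least $\beta(1-\delta)\kappa/K$, which gives the first inequality.

For the second, put $e=u_W-u$ and $t=\kappa/K\in[c,1]$. Since $u+te\in P_W$,

$$
-\Delta\le M_u(u+s)-F(u)\le M_u(u+te)-F(u)\le t\Big(\nabla F(u)^Te+\tfrac\kappa2\|e\|^2\Big)\le t\big(F(u_W)-F(u)\big).
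$$

The last step is Taylor's formula on the segment $[u,u_W]\subseteq L$. □

**Theorem 3.2** *Assume (a)–(d), and consider an infinite run of Algorithm 1, with any or none of the amendments. Then $u^k$ and $\bar u^k$ converge to one rational point $u^*$. For all large $k$,*

$$u_{W^k}=u^*\qquad\text{and}\qquad F(u^{k+1})-F(u^*)\le(1-c^2)\big(F(u^k)-F(u^*)\big).$$

*Moreover, $u^*$ satisfies (O) if*

$$
\text{for infinitely many }k,\quad\bar u^k\in S(u^*,0)\ \text{ and }\ W^k\text{ is chosen by Case 2b}. \tag{H}
$$

*Proof* The piece $P_{W^k}$ contains $\bar u^k$. It contains $u^{k+1}$ by convexity, and then $\bar u^{k+1}$ by (2). Also $F(u^k)\ge F(\bar u^k)\ge F(u^{k+1})$, so all these points lie in $L$ and their values converge. Lemma 3.1 gives

$$\Delta_k\to0\qquad\text{and}\qquad e_k:=F(\bar u^k)-F(u_{W^k})\to0.$$

By (3), the points $\bar u^k$, $u^{k+1}$ and $\bar u^{k+1}$ lie within $\sqrt{2e_k/\kappa}$ of $u_{W^k}$. The last of them also lies within $\sqrt{2e_{k+1}/\kappa}$ of $u_{W^{k+1}}$. Hence $\|u_{W^{k+1}}-u_{W^k}\|\to0$.

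There are only finitely many points $u_W$. So $u_{W^k}$ is eventually a constant $u^*$, and both sequences converge to it. For large $k$, Lemma 3.1 gives $F(u^{k+1})-F(u^*)\le(1-c^2)e_k$, and $e_k\le F(u^k)-F(u^*)$. This is the stated rate.

Now assume (H), and let $u^*\in P_V$. For the indices $k$ in (H), the set $V$ is admissible at $\bar u^k$ by (2). Hence

$$c\big(F(\bar u^k)-F(u_V)\big)\le\Delta(\bar u^k,V)\le\Delta_k\to0.$$

Thus $F(u^*)=F(u_V)$, which proves (O). □

The proof of [9, Theorem 3.5] uses both properties in (H), but the printed algorithm guarantees neither. Amendment (R1) supplies the first.

**Lemma 3.2** *In an infinite run with (R1), $\bar u^k\in S(u^*,0)$ for all large $k$.*

*Proof* We first show that, for large $k$, no set $S=S(u^k,r)$ containing $u^*$ is rejected. The piece $P=P_{W^{k-1}}$ contains $u^k$, hence contains $S$ by (2), and its minimizer is $u^*$. Suppose $S$ is rejected. Then $u^k\notin S$, so $\gamma=F(u^k)-F(u^*)>0$.

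By (3), the set $D=\{v\in P\mid F(v)\le F(u^k)\}$ has diameter at most $2\sqrt{2\gamma/\kappa}$. It contains $u^k$ and $u^*$, and $\gamma\to0$ as $k\to\infty$. Since $\nabla^2F$ is uniformly continuous on $L$, Taylor's formula gives $\max_D|F-M_{u^k}|=o(\gamma)$. So this maximum is below $\gamma/2$ for large $k$.

Rejection requires $F(\hat u)\ge F(u^k)$. Then some $v$ on the segment $[u^*,\hat u]\subseteq S$ has $F(v)=F(u^k)$, and so $v\in D$. Since $M_{u^k}$ is convex and $M_{u^k}(\hat u)\le M_{u^k}(u^*)$, we have $M_{u^k}(v)\le M_{u^k}(u^*)$. This yields the contradiction

$$F(u^k)=F(v)<M_{u^k}(v)+\tfrac\gamma2\le M_{u^k}(u^*)+\tfrac\gamma2<F(u^*)+\gamma=F(u^k).$$

Next, choose $\eta\in(0,\delta_0]$ such that every positive residual of $u^*$ exceeds $\eta/\sigma_1$. Call a residual of $u^k$ *small* if the corresponding residual of $u^*$ is zero, and *large* otherwise. By continuity, for large $k$ the small residuals are at most $\eta$ and the large ones exceed $\eta/\sigma_1$.

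For $r\ge\eta$ we then have $S(u^k,r)\subseteq S(u^*,0)$, with equality unless some large residual is at most $r$. The set $S(u^*,0)$ contains $u^*$ and is not rejected. So a rejection at $r\ge\eta$ requires a large residual at most $r$, and the next radius exceeds $\eta$. Step 1 therefore ends with $r\ge\eta$ and $\bar u^k\in S(u^k,r)\subseteq S(u^*,0)$. □

**Theorem 3.3** *(Main theorem) Assume (a)–(d), and run the amended algorithm.*

*(i) If the run is infinite, $\{u^k\}$ converges to a point satisfying (O).*

*(ii) If the run stops, the stopping point satisfies (O).*

*In both cases the point satisfies (4) and is a strict local minimum of $CQBP$.*

*Proof* (i) Suppose Case 2b occurred only finitely often. By (R2), $\epsilon$ would eventually be constant and $\Delta_k>\epsilon$ would hold for all large $k$. This contradicts $\Delta_k\to0$. Together with Lemma 3.2, this gives (H), and Theorem 3.2 applies.

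(ii) Let $u$ be the stopping point, and let $u\in P_V$. Under (2d), $\Delta(u,V)=0$, so $F(u)=F(u_V)$ by Lemma 3.1.

Under (2c), $W=I(u)$ by (R3). Obtain $R$ from $\Omega_u(W)$ by weakening $l_j^Td+m_j^Tw=0$ to $l_j^Td+m_j^Tw\le0$ for $j\in W\setminus J(u)$. Test (2c) supplies KKT multipliers, at a point with $s=0$, for the linear program that minimizes $\nabla F(u)^Ts$ on $R$. Hence $\nabla F(u)^Ts\ge0$ on $R$.

Every $v\in P_V$ has $J(v)\subseteq V\subseteq I(u)$ and $J(u)\subseteq V\subseteq I(v)$. Therefore $\big(v-u,(\lambda_j(v))_{j\in W}\big)\in R$. By convexity,

$$F(v)\ge F(u)+\nabla F(u)^T(v-u)\ge F(u).$$

The final assertion follows from Theorem 3.1. □

**Remark 3.1**

1. If $J(u^*)=I(u^*)$, only one working set is admissible at $u^*$. Theorem 3.2 then gives (O) for the printed algorithm without (H).

2. If strict convexity is allowed to include singular Hessians, Algorithm 1 may be undefined. For $F=x^4-x+y^2$ and the lower level problem $\min_y y^2$, the subproblem at the origin is unbounded. See [7] for other failures of Newton's method on strictly convex functions.

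3. Theorem 3.3 extends to such $F$ after two further changes. Replace the Hessian in $M_u$ by a symmetric matrix with eigenvalues in a fixed interval $[\kappa,K]\subset(0,\infty)$, where $K$ also bounds $\nabla^2F$ as before. In (R1), let $\hat u$ minimize $F$ itself on the set.

   The first inequality of Lemma 3.1 is unchanged. Comparison with $u+te$ now gives
   $$F(u)-F(u_W)\le\Delta/t+\tfrac12Kt(\operatorname{diam}L)^2\qquad(0<t\le1),$$
   so this gap still tends to zero with $\Delta$. In Theorem 3.2, compactness and the uniqueness of $u_W$ replace (3), and the rate is no longer claimed. The first half of Lemma 3.2 reduces to $F(\hat u)\le F(u^*)<F(u^k)$.

## 4 Computational Experience

The following examples are computed exactly. They satisfy (a)–(d) and also the assumption in [9] that the projection of $IR$ onto $\mathbb R^n$ is connected. They work for all parameter values in Step 0. Each refutes [9, Theorem 3.5], and each remains a counterexample when only the indicated amendment is omitted.

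The first two examples have $x\in\mathbb R^2$, $y\in\mathbb R$, no upper level constraints, and the lower level problem

$$\min_y\ \tfrac12(y-x_1)^2\quad\text{subject to}\quad-y\le0.$$

Here $y=\max(x_1,0)$ and $\lambda=\max(-x_1,0)$. The pieces are $P_{\{1\}}=\{x_1\le0,\ y=0\}$ and $P_\emptyset=\{y=x_1\ge0\}$.

Newton's map for $t^2+t^4$ is $N(t)=4t^3/(1+6t^2)$. It satisfies $t<N(t)<0$ for $t<0$.

**Example 4.1** *(Without (R1), assertion (i) fails.)* Let

$$F=x_1^2+x_1^4+2(x_2-x_1)^2+(y-1)^2,\qquad u^0=(-1,-1,0).$$

Suppose $u^k=(t,t,0)$ with $-1\le t<0$. If $r<|t|$, then $u^k\in S(u^k,r)$. If $r\ge|t|$, then $S(u^k,r)$ is the line $x_1=y=0$, and the projection of $u^k$ onto it is $(0,t,0)$. The line is rejected, because

$$F(0,t,0)=1+2t^2\ge1+t^2+t^4=F(u^k).$$

Thus $\bar u^k=u^k$, and the only admissible set is $\{1\}$. The model is minimized on $P_{\{1\}}$ at $(N(t),N(t),0)\ne u^k$. So the algorithm does not stop, and $u^{k+1}$ has the same form as $u^k$.

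By Theorem 3.2, the run converges to the minimizer of $F$ on $P_{\{1\}}$, which is the origin. There the direction $d=(1,0)$, $w=1$ is feasible for $W=\emptyset$ and has slope $-2$. Condition (4) fails, and the limit is not a local minimum. □

**Example 4.2** *(Without (R2), assertion (i) fails.)* Let

$$F=(x_1-1)^2+x_2^2+x_2^4+(y-1)^2,\qquad u^0=(0,-1,0).$$

At $u^k=(0,t,0)$ with $t<0$, both residuals vanish. So $\bar u^k=u^k$ and $W=\{1\}$. The model is minimized on $P_{\{1\}}$ at $(0,N(t),0)$.

No constraint of the subproblem involves $d_2$, while $\partial F/\partial x_2\ne0$. The multiplier system is therefore inconsistent. Case 1 or Case 2a applies at every iteration, and $W=\emptyset$ is never tried. The run converges to the origin, where the feasible direction $d=(1,0)$, $w=1$ has slope $-4$. □

**Example 4.3** *(Without (R3), assertion (ii) fails.)* Let $x,y\in\mathbb R^2$ and $u^0=0$, and consider

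$$
\begin{aligned}
\min_x\ \ &x_1^2+x_2^2+(y_1-2)^2+(y_2-1)^2\\
\text{subject to}\ \ &x_1+y_2\le0,\qquad y\in\operatorname*{argmin}_{y'}\{\tfrac12\|y'-x\|^2\mid-y'\le0\}.
\end{aligned}
$$

All residuals of $u^0$ vanish, so $\bar u^0=0$. Also $-\nabla F(0)^T(d,w)=4w_1+2w_2$. We write the rows of $A$ as linear forms.

For $W=\{1,2\}$ the piece is $\{x\le0,\ y=0\}$, and the step is zero. The rows $-w_1$ and $-w_2$ have multipliers $-4$ and $-2$, so index 1 is dropped.

For $W=\{2\}$ the piece is $\{x_1=0,\ x_2\le0,\ y=0\}$, and the step is again zero. Let $A$ consist of the three equality rows and the upper level row. This choice is permitted in [9], and is the matrix (7) there. Then

$$4w_1+2w_2=4(w_1-d_1)+0\,(w_2-d_2-\mu_2)+2(-w_2)+4(d_1+w_2).$$

All multipliers are nonnegative, so (2c) stops the algorithm at the origin.

However, the points $x=(-t,t)$, $y=(0,t)$ with $t\ge0$ lie in $P_{\{1\}}$ and have value $5-2t+3t^2$. So (4) fails, and the stopping point is not a local minimum. □

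## 5 Conclusion

Under (a)–(d), one Newton estimate and the finiteness of the set of pieces show that every infinite run of the scheme of [9] converges to the minimizer of $F$ on a piece. The printed scheme can miss descent on a neighbouring piece, either in the limit or when it stops. Amendments (R1)–(R3) prevent this, and the amended scheme converges to, or stops at, a strict local minimum.
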